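# NOISY GRADIENT ASCENT FROM A RANDOM START APPROACHES THE GLOBAL OPTIMUM OF MCR²

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principle for representation learning is useful only if its preferred representations can be found. Maximal Coding Rate Reduction (MCR²) asks for unit-norm features whose classes are orthogonal and together fill the feature space. Its landscape does not enforce the second property: at high precision, every allocation of dimensions to classes gives a local maximum, including the collapsed allocation of one dimension each. Recent work leaves open how to reach a global optimum reliably. We answer this question, to any fixed accuracy, for equally sized classes in high dimension. From a random start, Riemannian gradient ascent with small isotropic noise approaches the global value in a number of steps that is polynomial in the inverse accuracy and independent of the dimension. Its output divides the feature space into nearly orthogonal class subspaces of nearly equal dimension. Noise alone does not explain this: started at an unequal local maximum, the same algorithm fails to equalise the dimensions. The proof derives Schwinger–Dyson equations for the law of an iterate and shows that their class-symmetric solutions are nearly optimal.

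## 1 INTRODUCTION

Representations are learned by local search on nonconvex objectives. A common explanation for its success is that every local optimum is good. When an objective has poor local optima, one must instead determine which of them the algorithm selects.

The MCR² framework (Yu et al., 2020) maximises the coding rate of all features minus the average coding rate of the classes. It promises features that are both *discriminative* and *diverse*, and unrolling its gradient ascent gives the ReduNet architecture (Chan et al., 2022). For a Frobenius-regularised variant, Wang et al. (2024) classify the local maximisers and show that all other critical points are strict saddles. Wang et al. (2026) prove that randomly initialised gradient ascent converges to one of these maximisers at a locally linear rate. Neither result controls the class ranks of the limit.

Anonymous (2026), our starting point, studies the unit-norm problem itself. That paper proves that local maximisers satisfying a rank budget have orthogonal classes. It also exhibits an orthogonal local maximiser that is not global, and asks how a global optimum can be reached reliably. The obstacle grows with the feature dimension $d$: the global value is of order $d$, while some local maxima have value $O(\log d)$.

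We study the distribution of the iterates and establish the following results.

- **Near-global optimality in a dimension-free number of steps.** For equal class sizes, noisy gradient ascent from a random start reaches the global value up to an error per dimension that vanishes at high precision. No rank condition is assumed.
- **Orthogonal and equal class subspaces.** The class covariances approach those of an equal orthogonal partition of the feature space. The output is therefore also nearly optimal at coarser precisions, including the customary $\epsilon^2=1/2$.
- **Dependence on the start.** From an unequal local maximum, the same algorithm run for the same number of steps gives no class an appreciable number of new dimensions.

Our method builds on several earlier ideas. The algorithm is that of Li & Erdogdu (2020), with normalisation in place of the exponential map. Their polynomial guarantee assumes that there are no spurious local optima. Small Fisher information as a substitute for mixing is due to Balasubramanian et al. (2022), and Liu et al. (2024) use related local stationarity to analyse slowly mixing chains. Sellke (2023) shows that Langevin dynamics reaches approximate *local* optima in dimension-free time. Gheissari et al. (2026) exploit symmetric initialisation in spiked matrix models. Guionnet & Maurel-Segala (2022) use Schwinger–Dyson equations to locate equilibrium matrix models at low temperature. The main new step here is an inequality that excludes every suboptimal class-symmetric solution of these equations for MCR².

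## 2 OPTIMISATION FROM A RANDOM START

### 2.1 Preliminaries

Let $K\ge2$ classes contain $n$ samples each, and put $m=Kn$. We work in the proportional regime
$$1/K<\kappa_0\le n/d\le\kappa_1 .$$
Positive constants $c,C$ depend only on $K,\kappa_0,\kappa_1$. Write $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$, with unit columns $z_i$. For precision $\epsilon$, set $\alpha=d/(m\epsilon^2)$. The objective is
$$F_\epsilon(Z)=\frac12\log\det(I+\alpha ZZ^\top)-\frac1{2K}\sum_{k}\log\det(I+K\alpha Z_kZ_k^\top).\tag{1}$$
We describe class $k$ by $Y_k=(d/m)Z_kZ_k^\top$, which has trace $d/K$. The nuclear norm is denoted by $\|\cdot\|_*$, and
$$\psi(x)=\log(1+x)-\tfrac1K\log(1+Kx).\tag{2}$$

An *orthogonal frame configuration with ranks $d_k$* has $Y_k=\frac{d}{Kd_k}\Pi_k$, where the $\Pi_k$ are mutually orthogonal projectors of ranks $d_k$. By the Schur–Horn theorem, one exists whenever $1\le d_k\le n$ and $\sum_kd_k\le d$. The following elementary facts are in the spirit of Theorem 2 and Proposition 2 of Anonymous (2026).

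**Proposition 1 (Global value and local maxima).**

*(a) If $\epsilon^2\le1/2$, then $\max F_\epsilon\le\frac d2\psi(\epsilon^{-2})$. When $K$ divides $d$, equality is attained by the orthogonal frame configurations with $d_k=d/K$.*

*(b) If $\epsilon^4<1/K$, every orthogonal frame configuration is a local maximiser. Its value is $\frac12\sum_kd_k\,\psi\big(d/(Kd_k\epsilon^2)\big)$.*

Thus local optimality guarantees neither that all dimensions are used nor that they are shared evenly.

### 2.2 Noisy gradient ascent approaches the global optimum

Fix a step size $h$ and a noise level $\sigma$. One iteration has two parts.

1. Update all features simultaneously by
$$z_i\leftarrow\frac{z_i+(h/\alpha)\operatorname{grad}_{z_i}F_\epsilon}{\|z_i+(h/\alpha)\operatorname{grad}_{z_i}F_\epsilon\|}.\tag{3}$$
2. Move each feature independently by Brownian motion on the unit sphere, with generator $\Delta$, for time $\sigma\epsilon^2h/d$.

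**Theorem 1 (Near-global optimality from a random start).** *There is $\eta_0=\eta_0(K,\kappa_0,\kappa_1)>0$ with the following property. Suppose*
$$\eta:=\frac{\sigma^2}{\epsilon^2}+\frac{\epsilon^2}{\sigma}\le\eta_0,\qquad h=\sigma^{20},\qquad N\ge N_0:=\lceil\sigma^{-27}\rceil,\tag{4}$$
*and put $\delta=\sqrt\eta\,\log(1/\epsilon)$. Start from independent uniform unit vectors. With probability tending to one as $d\to\infty$ for fixed $\epsilon,\sigma,N$, the $N$-th iterate satisfies*
$$F_\epsilon(Z)\ \ge\ \frac d2\psi(\epsilon^{-2})-C\delta d\ \ge\ \max F_\epsilon-C\delta d.\tag{5}$$
*Moreover, there are mutually orthogonal projectors $\Pi_k$, of ranks $\lfloor d/K\rfloor$ or $\lceil d/K\rceil$ and with sum $I$, such that*
$$\frac1d\sum_k\|Y_k-\Pi_k\|_*\le C\delta^{1/4}.\tag{6}$$

Any choice $\sigma=\epsilon^a$ with $1<a<2$ gives $\delta\to0$ as $\epsilon\to0$. For $\sigma=\epsilon^{4/3}$ we have $\delta=O(\epsilon^{1/3}\log(1/\epsilon))$ and $N_0=\lceil\epsilon^{-36}\rceil$.

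Equation (6) contains all the geometric promises of MCR². Almost all the energy of each class lies in its own subspace and is spread evenly there. The subspaces are orthogonal and fill $\mathbb R^d$. Since this geometry does not depend on the precision, a run at fine precision also solves coarser problems.

**Corollary 1 (Any target precision).** *Fix $\epsilon_0^2\le1/2$ and $\gamma\in(0,1)$. Run the algorithm with $\epsilon=c(\gamma\epsilon_0^2)^{13}$ and $\sigma=\epsilon^{4/3}$. After $\operatorname{poly}(1/\gamma,1/\epsilon_0)$ iterations, with probability tending to one as $d\to\infty$,*
$$F_{\epsilon_0}(Z)\ge(1-\gamma)\max F_{\epsilon_0}.$$

**Proof roadmap.** The argument has six steps.

1. Concentration and symmetry force all $m$ Lagrange multipliers to agree, and give all classes the same spectral statistics.
2. A bounded free energy supplies a time at which the law of the features is nearly stationary.
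3. Integration by parts at that time gives approximate Schwinger–Dyson equations.
4. These equations force the total covariance to be nearly isotropic and the effective class ranks to sum to nearly $d$.
5. Those two facts give the optimal value, which persists at later times.
6. A stability estimate turns the value into (6).

Step 4 is the core. If the effective ranks sum to more than $d$, there are linear relations between the class subspaces. We construct a vector field along these relations whose equation cannot hold unless they are few. Appendix B gives the details.

## 3 OPTIMISATION FROM AN UNEQUAL LOCAL MAXIMUM

One might suspect that the noise simply erases the local maxima in Proposition 1. On the time scale of Theorem 1, it does not.

**Theorem 2 (Unequal allocations persist).** *Suppose $n\ge2d$, and let $d_1,\dots,d_K$ be divisors of $n$ with sum $d$. Partition the coordinate vectors into sets of sizes $d_k$. Initialise class $k$ with $n/d_k$ copies of each vector in its set. Let $\epsilon\le c$, $\sigma=\epsilon^{4/3}$ and $h=\sigma^{20}$. After $N_0$ iterations, with probability tending to one as $d\to\infty$, each $Y_k$ has at most $d_k+C\sigma d$ eigenvalues above $\epsilon$.*

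For example, take $K=2$, $n=3d$ and $(d_1,d_2)=(d/4,3d/4)$. The first class ends with at most about $d/4$ significant directions. From a random start it ends with about $d/2$. Theorem 1 is therefore not a consequence of rapid mixing. The initial law treats the classes symmetrically, and concentration transfers that symmetry to each individual run.

## 4 REMAINING CHALLENGES FOR OPTIMISATION

Our results concern free features and equal class sizes. They are asymptotic: the proof needs $d$ to be exponentially large in $N$, and the exponents in (4) are far from practical. We report no experiments.

The noise is used both to leave saddles and to prevent directions from being abandoned. Whether noiseless gradient ascent has the same guarantee remains open. So does the allocation selected for unequal class sizes, where symmetry no longer equates the multipliers.

## 5 CONCLUSION

At high precision, unit-norm MCR² has a local maximum for every allocation of dimensions. For equal class sizes in high dimension, noisy gradient ascent from a random start nevertheless selects a nearly equal orthogonal partition and attains nearly the global value. The diversity of these representations is thus a joint consequence of the objective, the algorithm and the initialisation.

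## A PROOF OF PROPOSITION 1

Put $\rho=\epsilon^{-2}$, $\kappa=n/d$, $\ell=\sqrt{\rho/\kappa}$ and $W=\ell Z$. With $r(x)=1/(1+x)$, define
$$X_k=W_kW_k^\top=K\rho Y_k,\qquad X=\tfrac1K\textstyle\sum_kX_k,$$
$$R=r(X),\qquad R_k=r(X_k),\qquad P_k=I-R_k.$$
Then $\operatorname{tr}X_k=\rho d$. We call $\operatorname{tr}P_k$ the *effective rank* of class $k$.

**Lemma 1.** *Let $X_k\succeq0$ and $S=\sum_kX_k$. For every nondecreasing $v\ge0$,*
$$\textstyle\sum_k\operatorname{tr}v(S)P_k\ \ge\ \operatorname{tr}v(S)S(I+S)^{-1}.$$

*Proof.* Let $e$ be a unit eigenvector of $X_k$ with eigenvalue $x$. Since $X_k\preceq S$, we have $e^\top r(S)e\le r(x)$. Chebyshev's inequality for the oppositely monotone functions $v$ and $r$ then gives
$$e^\top v(S)r(S)e\le r(x)\,e^\top v(S)e.$$
Multiply by $x$, and sum over an eigenbasis and over $k$. □

Apply the lemma with $v=1$ to the matrices $tX_k$. It shows that the integrand is nonnegative in
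$$\Xi:=\sum_k\log\det(I+X_k)-\log\det(I+S)=\int_0^1\Big[\sum_k\operatorname{tr}\,tX_k\,r(tX_k)-\operatorname{tr}\,tS\,r(tS)\Big]\frac{dt}t.\tag{7}$$
This recovers the known determinant inequality $\Xi\ge0$. By definition,
$$2F_\epsilon=\operatorname{tr}\psi(X)-\Xi/K.\tag{8}$$

*(a)* The function $\psi$ is convex on $[0,K^{-1/2}]$ and concave afterwards. Its tangent at $\rho\ge2$ therefore dominates it on $[0,\infty)$ provided $\psi(\rho)-\rho\psi'(\rho)\ge0$. This expression increases with $\rho$, and at $\rho=2$ it equals
$$\log3-\frac{\log(1+2K)}K-\frac{4(K-1)}{3(1+2K)}.$$
It exceeds $0.02$ for $K=2,3,4,5$, and exceeds $\log 3-\frac16\log13-\frac23>0$ for $K\ge6$. Hence $\operatorname{tr}\psi(X)\le d\psi(\rho)$. The equality case follows by substitution.

*(b)* Applying $\Xi\ge0$ to the matrices $X_k/K$ gives $2F_\epsilon\le\sum_k\operatorname{tr}\psi(X_k/K)$, with equality for orthogonal classes. At the given configuration, $X_k/K$ has eigenvalues $0$ and $\xi_k=\rho d/(Kd_k)>K^{-1/2}$. Near $\xi_k$, the function $\psi$ lies below its tangent. Near $0$, we have $\psi(x)\le\psi'(\xi_k)x$, because $\psi'(0)=0<\psi'(\xi_k)$. Summing these bounds at fixed trace proves local maximality. □

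## B PROOF OF THEOREM 1 AND COROLLARY 1

### B.1 Notation and differential identities

The notation $O(\cdot)$ hides a constant $C$. The notations $O_*(\cdot)$ and $o(1)$ refer to $d\to\infty$ and may also depend on $\epsilon,\sigma,N$. We absorb $o(1)$ terms into positive errors that do not depend on $d$. Taking $\eta_0$ small, (4) gives
$$\rho^{-1}\le\sigma\le\rho^{-1/2},\qquad \sigma\le\eta^2,\qquad\rho\ge\eta^{-3}.\tag{9}$$

Let $\mathcal M$ be the product of $m$ spheres of radius $\ell$, and let $f(W)=KF_\epsilon$. Define
$$G=(I+W^\top W/K)^{-1},\qquad D=\operatorname{blockdiag}\big((I+W_k^\top W_k)^{-1}\big),\qquad M=G-D.$$
Write $D=\sum_kD_k$, where $D_k$ retains only block $k$. The Euclidean gradient is $\nabla f=WM=RW-WD$, with blocks $(R-R_k)W_k$.

Cauchy–Schwarz gives $W^\top W/K\preceq\operatorname{blockdiag}(W_k^\top W_k)$. Hence
$$0\preceq M\preceq I,\qquad 0\preceq J:=\tfrac1KWMW^\top=I-R-\tfrac1K\textstyle\sum_kP_k\preceq I.\tag{10}$$
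In particular, $\|WM\|_F^2\le Kd$. The Riemannian gradient is $g=WM-W\operatorname{diag}(\lambda_i)$, where $\lambda_i=z_i^\top(R-R_k)z_i$ for sample $i$ in class $k$.

We use two standard facts about functions of symmetric matrices (Bhatia, 1997). In an eigenbasis, the derivative of $X\mapsto u(X)$ is entrywise multiplication by the divided differences $u[x_a,x_b]$. Consequently, a scalar Lipschitz bound on $u$ is also a Lipschitz bound in Frobenius norm.

Apply these facts to $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ and its classwise analogues. They show that $R,R_k,G,D_k$ and $WM$ are $C$-Lipschitz in $W$ and have operator norm at most $C$. Each column of $WM$ has norm at most $\ell$, so $g$ is also $C$-Lipschitz on $\mathcal M$.

Write $A\bullet B=\operatorname{tr}A^\top B$. As $E$ runs over the $d\times m$ matrix units,
$$\textstyle\sum_EE\bullet(AEB)=\operatorname{tr}A\operatorname{tr}B,\qquad\sum_EE\bullet(AE^\top B)=A\bullet B.\tag{11}$$
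For a smooth ambient field $V$, the divergence of its tangential part is
$$\operatorname{div}_{\mathcal M}V^{\rm tan}=\operatorname{div}V-\frac{d-1}{\ell^2}\,W\bullet V+O(m\operatorname{Lip}V).\tag{12}$$
The last term accounts for the $m$ normal directions.

Let $\Psi$ denote the map (3) on $\mathcal M$. It normalises each column $w_i+hg_i$, where $g_i\perp w_i$ and $\|g_i\|\le\ell$. Expanding the normalisation gives
$$\|\Psi(W)-W-hg\|_F\le Ch^2\sqrt d,\qquad (d\Psi)^*d\Psi=I+2h\operatorname{Hess}f+O(h^2),\tag{13}$$
where the second error is in operator norm. Thus $\Psi$ is a 2-Lipschitz local diffeomorphism. It is a diffeomorphism because $\mathcal M$ is compact and simply connected.

With $\tau=\sigma/n$, the noise step is $e^{\tau h\Delta}$ on $\mathcal M$. Let $p_j$ be the law of iterate $j$, and put
$$q_{j,s}=e^{\tau s\Delta}\Psi_\#p_j\qquad(0\le s\le h).$$
We identify these laws with their smooth positive densities relative to the uniform probability measure. Under the natural coupling of $W\sim p_j$ and $W'\sim q_{j,s}$,
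$$\mathbb E\|W'-W\|_F^2\le C(h^2d+\tau hmd)\le Chd.\tag{14}$$

### B.2 Step 1: concentration and symmetry

**Lemma 2.** *Up to iteration $N$, every $p_j$ and $q_{j,s}$ satisfies*
$$\operatorname{Var}\varphi\le O_*(1/d)\,\mathbb E\|\operatorname{grad}\varphi\|^2.$$

*Proof.* The uniform law has Poincaré constant $\ell^2/(d-1)$. The map $\Psi$ multiplies the constant by at most $4$. On a manifold of nonnegative Ricci curvature, $T_t=e^{t\Delta}$ satisfies
$$T_t\varphi^2-(T_t\varphi)^2\le2t\,T_t\|\operatorname{grad}\varphi\|^2,\qquad\|\operatorname{grad}T_t\varphi\|^2\le T_t\|\operatorname{grad}\varphi\|^2$$
(Bakry et al., 2014). By the law of total variance, each noise step adds at most $2\tau h$ to the constant. □

Each $\lambda_i$ is $O_*(1)$-Lipschitz, so $\operatorname{Var}\lambda_i=O_*(1/d)$. If $B$ is the trace of a power of $R$, or of a fixed product of $G$ and the $D_k$, then $B$ is $O_*(\sqrt d)$-Lipschitz and has variance $O_*(1)$. Therefore
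$$\mathbb E[AB]=\mathbb EA\;\mathbb EB+o(d^2)\qquad\text{whenever }|A|=O_*(d).\tag{15}$$

The laws are invariant under permuting samples within a class and under permuting classes. Hence $\mathbb E\lambda_i$ does not depend on $i$, and $\mathbb E\operatorname{tr}D_kM^j$ does not depend on $k$.

### B.3 Step 2: a nearly stationary time

Define the entropy, the free energy and the relative Fisher information by
$$H(p)=\mathbb E_p\log p,\qquad\Phi(p)=\mathbb E_pf-\tau H(p),\qquad\mathcal I(q)=\mathbb E_q\|g-\tau\operatorname{grad}\log q\|_F^2.$$

**Lemma 3.** *For large $d$,*
$$\Phi(p_{j+1})-\Phi(p_j)\ge\int_0^h\mathcal I(q_{j,s})\,ds-Ch^{3/2}d,\qquad0\le\tau H(p_j)\le C\sigma d\log\rho.\tag{16}$$

*Proof.* Put $\Gamma=\|g\|_F^2+\tau\Delta f$. By (13), the gradient step increases $f$ by $h\|g\|_F^2+O(h^2d)$. Its log-Jacobian is $h\Delta f+O(h^2md)$. It therefore changes $\Phi$ by $h\,\mathbb E_{p_j}\Gamma+O(h^2d)$.

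During the noise step, integration by parts gives
$$\frac{d}{ds}\Phi(q_{j,s})=\tau\mathbb E\Delta f+\tau^2\mathbb E\|\operatorname{grad}\log q_{j,s}\|^2=\mathcal I(q_{j,s})-\mathbb E_{q_{j,s}}\Gamma.$$

It remains to compare the two expectations of $\Gamma$. The derivative of $RW$ in direction $E$ is $REG-RWE^\top RW/K$, and there is a similar formula for each class. By (11) and (12),
$$\Delta f=\operatorname{tr}R\operatorname{tr}G-\sum_k\operatorname{tr}R_k\operatorname{tr}D_k-\frac{(d-1)K}{\ell^2}\operatorname{tr}J+O(d).$$
Thus $\Gamma$ is within $O(1)$ of a $C\sqrt d$-Lipschitz function. By (14), the two expectations differ by at most $C\sqrt h\,d$. This proves the first claim.

For the second, consider a positive heat flow of probability densities on $\mathcal M$. The Li–Yau inequality (Li & Yau, 1986) gives
$$-\frac{dH}{dt}=\mathbb E\|\operatorname{grad}\log p\|^2\le\frac{md}{2t}.$$
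The Bakry–Émery inequality (Bakry et al., 2014) gives
$$H\le\frac{\ell^2}{2(d-2)}\,\mathbb E\|\operatorname{grad}\log p\|^2.$$
Hence $H\le md$ at time $\ell^2/d$. Integrating back to time $\tau h$ gives $H(p_j)\le md\big(1+\frac12\log\frac{\rho}{\sigma h}\big)$. Now use $\tau m=K\sigma$ and (9). □

We have $0\le f\le Cd\log\rho$. Sum (16) over the last $N_0$ iterations, whose total duration $N_0h$ lies between $\sigma^{-7}$ and $2\sigma^{-7}$. Some $q=q_{j,s}$ with $N-N_0\le j<N$ then satisfies
$$\mathcal I(q)\le C(\sigma^7\log\rho+\sigma^{10})d\le C\sigma^6d.\tag{17}$$

### B.4 Step 3: the Schwinger–Dyson equations

Expectations are now taken under this $q$. For a square matrix $B$ of either size, write $\langle B\rangle=\mathbb E\operatorname{tr}B/d$. Set
$$\bar r=\langle R\rangle,\qquad\nu=\mathbb E\lambda_1+\frac\sigma\rho=\frac{\langle J\rangle+\sigma}{\rho}\in\Big[\frac\sigma\rho,\frac2\rho\Big].$$

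Let $V$ be a smooth $O_*(1)$-Lipschitz field with $\|V\|_F^2=O_*(d)$. Define
$$\mathcal L(V)=\tfrac1d\,\mathbb E\big[g\bullet V+\tau\operatorname{div}_{\mathcal M}V^{\rm tan}\big].$$
Integration by parts, Cauchy–Schwarz and (17) give
$$|\mathcal L(V)|\le C\sigma^3\big(\mathbb E\|V\|_F^2/d\big)^{1/2}.\tag{18}$$
Step 1 gives $\mathbb E\|W\operatorname{diag}(\lambda_i-\mathbb E\lambda_1)\|_F^2=O_*(1)$. Together with (12) and $\tau d/\ell^2=\sigma/\rho$, this yields
$$\mathcal L(V)=\tfrac1d\,\mathbb E\big[(WM-\nu W)\bullet V+\tau\operatorname{div}V\big]+o(1).\tag{19}$$
Thus the $m$ sphere constraints act through the single multiplier $\nu$.

Take a smooth $u:[0,\infty)\to[0,1]$ with $(1+x)|u'(x)|=O_*(1)$, and write $U=u(X)$. The fields below satisfy our requirements by the Lipschitz facts in B.1. If $X$ has eigenvalues $x_a$, put
$$\mathcal D(u;X)=d^{-2}\,\mathbb E\textstyle\sum_{a,b}x_b\,u[x_a,x_b].$$
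For a $d\times m$ matrix $B$, the divided-difference formula gives, in an eigenbasis of $X$,
$$\sum_EE\bullet\big((\partial_EU)B\big)=\frac1K\sum_{a,b}(1+\mathbf 1_{a=b})\,u[x_a,x_b]\,(BW^\top)_{bb}.\tag{20}$$
In our applications, the terms containing $\mathbf 1_{a=b}$ sum to $O_*(d)$. Taking $B=W$ gives
$$\tfrac1K\mathcal L(UW)=\langle UJ\rangle-\nu\langle UX\rangle+\sigma\langle U\rangle+\frac{\sigma}{K\kappa}\mathcal D(u;X)+o(1).\tag{21}$$
Similarly, if $V$ has block $u(X_k)W_k$ and all other blocks zero, then
$$\mathcal L(V)=\langle u(X_k)X_k(R-R_k-\nu)\rangle+\sigma\langle u(X_k)\rangle+\frac\sigma\kappa\mathcal D(u;X_k)+o(1).\tag{22}$$

The third family of fields detects linear relations between classes. Define the nonnegative quantities
$$[U]_i=\tfrac1K\langle UWM^iW^\top\rangle,\qquad\mu_i=\langle M^i\rangle,\qquad\beta_i=\langle DM^i\rangle.$$
Note that $[U]_0=\langle UX\rangle$ and $[U]_1=\langle UJ\rangle$.

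**Lemma 4.** *Suppose $|u[x,y]|\le\hat u(y)$ for all $x,y\ge0$. For $p\in\{1,3\}$,*
$$\frac{K\kappa}\sigma\big([U]_{p+1}-\nu[U]_p\big)+\langle UR\rangle\mu_p\le\sum_{i=1}^{p-1}[UR]_i\,\mu_{p-i}+\sum_{i=1}^p[U]_i\,\beta_{p-i}+[\hat u(X)]_p+C\sigma^2.\tag{23}$$

*Proof.* Take $V=UWM^p$, so that $\|V\|_F^2\le Kd$. We compute $\mathbb E\operatorname{div}V/d^2$ up to $o(1)$.

By (15), differentiating the middle factor $W$ contributes $\langle U\rangle\mu_p$. By (20), differentiating $U$ contributes at most $[\hat u(X)]_p$ in absolute value. For the remaining factors, use
$$\partial_EM=-\tfrac1KG(E^\top W+W^\top E)G+\textstyle\sum_kD_k(E^\top W+W^\top E)D_k.$$
In $UWM^i(\partial_EM)M^j$, with $i+j=p-1$, the terms containing $E^\top$ contribute $O_*(d)$ to the divergence, by (11). The other terms contribute
$$-\tfrac1K\operatorname{tr}(UWM^iGW^\top)\operatorname{tr}(GM^j)+\textstyle\sum_k\operatorname{tr}(UWM^iD_kW^\top)\operatorname{tr}(D_kM^j).$$
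Class symmetry gives $\langle D_kM^j\rangle=\beta_j/K$. Also $GW^\top=W^\top R$ and $D=G-M$. By (15), the normalised expectation of the last display is
$$-[UR]_i(\beta_j+\mu_{j+1})+\big([UR]_i-[U]_{i+1}\big)\beta_j=-[UR]_i\,\mu_{j+1}-[U]_{i+1}\beta_j.$$
Finally, $[UR]_0=\langle U\rangle-\langle UR\rangle$. Substitute into (19), apply (18), and divide by $\tau d=\sigma/\kappa$. □

### B.5 Step 4: the equations force isotropy and full rank

**Lemma 5.** *Under $q$, we have $\langle|X/\rho-I|\rangle\le C\sqrt\eta$ and $\sum_k\langle P_k\rangle=1+O(\sqrt\eta)$.*

*Proof.* Put $b=1-1/K$. The final contradiction occurs at scale $\bar r$, so we must control its errors by $C\eta\bar r$. Jensen's inequality gives $\bar r\ge1/(1+\rho)$. Hence $\nu\le C\bar r$ and $\sigma^2\le C\eta\bar r$.

**Small eigenvalues are rare.** We have
$$y\,r[x,y]\ge-r(x),\qquad y\,(r^2)[x,y]\ge-r(x)^2-r(x)r(y).$$
Apply (21) and (18) with $u=r$ and $u=r^2$. Since $J\succeq0$ and $K\kappa\ge K\kappa_0>1$,
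$$c\sigma\bar r\le\nu+C\sigma^3,\qquad c\sigma\langle R^2\rangle\le\nu\bar r+\sigma\bar r^2+C\sigma^3.$$
Therefore
$$\bar r\le C\eta,\qquad\langle R^2\rangle\le C\eta\bar r.\tag{24}$$

**First-order relations.** Call $u:[0,\infty)\to[0,1]$ *slow* if it is $\nu$-Lipschitz and constant beyond $2/\nu$. By mollification, the estimates below and (23) with $\hat u=\nu$ hold even when a slow function is not smooth.

For slow $u$ we have $|\mathcal D(u;X)|\le\nu\rho\le2$ and $|y\,(ur)[x,y]|\le\nu+r(x)$. Applying (21) and (18) to $u$ and $ur$ gives
$$[U]_1=\nu\langle UX\rangle+O(\sigma),\qquad[UR]_1=\nu\langle U\rangle+O(\eta\bar r).\tag{25}$$

**Large eigenvalues are rare.** Put $t(x)=(\nu x-b)_+$ and $v=\min(t,1)$. Lemma 1 gives $\sum_k\langle v(X)P_k\rangle\ge\langle v(X)(I-R)\rangle$. By (10), it follows that $\langle v(X)J\rangle\le b\langle v(X)\rangle$. The function $v$ is slow, so (25) gives $\langle v(X)t(X)\rangle\le C\sigma$. Since $t\le\sqrt\sigma+vt/\sqrt\sigma$,
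$$\langle(\nu X-b)_+\rangle\le C\sqrt\sigma\le C\eta.\tag{26}$$

**The moments of $M$ count the excess rank.** Apply (23) with $p=1$ and $u=\hat u\in\{1,r\}$. Using $\beta_0\le K\kappa$, $\nu\le2\sigma$ and $J\preceq I$, we obtain
$$[I]_2\le C\sigma,\qquad[R]_2\le C\sigma\bar r.\tag{27}$$
Since $M\preceq I-D$ and $WD=RW-WM$,
$$\beta_1\le\sum_k\langle R_kP_k\rangle=\frac{\mathbb E\|WD\|_F^2}d\le2K(\bar r+[I]_2)\le C(\bar r+\sigma).\tag{28}$$
Put $Q=I-G=W^\top RW/K$, so that $I-M=D+Q$. Then
$$0\le\mu_2-\mu_3\le\mu_1-\mu_2=\beta_1+[R]_1\le C\eta.$$
Counting eigenvalues gives $\mu_1=\sum_k\langle P_k\rangle-1+\bar r$. By (10), $\sum_k\langle P_k\rangle=K(1-\bar r-\langle J\rangle)$. Thus, with $\zeta=K(b-\nu\rho)$,
$$\mu_1,\mu_2,\mu_3=\zeta+O(\eta),\qquad\sum_k\langle P_k\rangle,\ \sum_k\langle P_k^2\rangle=1+\zeta+O(\eta).\tag{29}$$

**An upper bound on $\beta_2$.** Expanding $M=(I-D)-Q$ and using $Q^2\preceq Q$ gives
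$$\beta_2\le\textstyle\sum_k\langle R_kP_k^2\rangle-\langle DQ\rangle+2\langle D^2Q\rangle.$$
By (24), (25) and (27),
$$\langle DQ\rangle=\tfrac1K\textstyle\sum_k\langle RP_k\rangle=\langle R(I-R-J)\rangle=\bar r-\nu+O(\eta\bar r),$$
$$\langle D^2Q\rangle=\frac{\mathbb E\|R^{1/2}WD\|_F^2}{Kd}\le2\langle R^2\rangle+2[R]_2\le C\eta\bar r.$$
Now use (22) with $u=r-r^2$. For this function,
$$y\,u[x,y]=y\,r(x)r(y)\big(r(x)+r(y)-1\big)\le u(y).$$
Hence (18), (28) and (29) give
$$\sum_k\langle R_kP_k^2\rangle\le\sum_k\langle(R-\nu)P_k^2\rangle+C\sigma(\bar r+\sigma)\le K(\bar r-\nu)-\nu(1+\zeta)+C\eta\bar r,$$
where we also used $P_k^2\preceq P_k$. Combining these bounds,
$$\beta_2\le(K-1)\bar r-K\nu-\nu\zeta+C\eta\bar r\le K\langle(b-\nu X)(R-\nu)\rangle+C\eta\bar r.\tag{30}$$

**The decisive test function.** Take the slow function $u(x)=(b-\nu x)_+$, and put
$$A=\langle U\rangle,\qquad B=\langle U(R-\nu)\rangle.$$
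Where $u>0$, we have $\nu(1+x)\le b+\nu\le1-\frac1{2K}$, so $r-\nu\ge r/(2K)$. Both $u$ and $r$ are nonincreasing. Chebyshev's inequality for the mean spectral distribution of $X$ therefore gives
$$\frac{A\bar r}{2K}\le B\le\bar r.\tag{31}$$
Equations (25), (26) and (30) give
$$\zeta\ge KA-C\eta,\qquad[U]_1\le bA+C\sigma,\qquad\beta_2\le KB+C\eta\bar r.\tag{32}$$

Apply (23) with $p=3$ and $\hat u=\nu$. For $t,s\ge0$ we have $t^4-st^3\ge-s^3t$. Together with $\beta_0\le K\kappa$, this implies
$$\frac{K\kappa}\sigma\big([U]_4-\nu[U]_3\big)-[U]_3\beta_0\ge-\frac{K\kappa}\sigma(\nu+\sigma)^3[U]_1\ge-C\sigma^2.$$
By (27) and (28), the terms $[UR]_2\mu_1$, $[U]_2\beta_1$ and $\nu[I]_3$ are all $O(\eta\bar r)$. What remains of (23) is
$$\langle UR\rangle\mu_3\le[UR]_1\mu_2+[U]_1\beta_2+C\eta\bar r.$$
By (25) and (29), this says that $B\zeta\le[U]_1\beta_2+C\eta\bar r$. Substituting (32) yields
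$$KAB\le KbAB+C\eta\bar r.$$
Since $K(1-b)=1$, we get $AB\le C\eta\bar r$. By (31), $A\le C\sqrt\eta$.

Together with (26), this proves $\langle|\nu X-b|\rangle\le C\sqrt\eta$. As $\langle X\rangle=\rho$, we also have $\nu\rho=b+O(\sqrt\eta)$. The first assertion follows, and the second follows from (29). □

### B.6 Step 5: the objective value

Concavity gives $\log(1+x)\ge\min(x/\rho,1)\log(1+\rho)$. By Lemma 5,
$$\langle\log(I+X)\rangle\ge\log(1+\rho)-C\delta.$$

Put $L=\log(1+Kρ)-1$. For large $\rho$ and every $x\ge0$,
$$\log(1+x)\le\frac{Lx}{1+x}+\frac{1+x}{1+K\rho}+\frac L{\sqrt\rho}.$$
For $x\ge\sqrt\rho$, this follows from the tangent bound at $K\rho$. For $x\le\sqrt\rho$, it follows from $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. By Lemma 5 and (9),
$$\textstyle\sum_k\langle\log(I+X_k)\rangle\le\log(1+K\rho)+C\delta.$$
Thus $\mathbb E_qF_\epsilon\ge\frac d2\psi(\rho)-C\delta d$.

Recall that $q=q_{j,s}$ with $N-j\le N_0$. Equations (14) and (16) give
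$$\mathbb E_{p_N}f\ge\Phi(p_N)\ge\Phi(p_j)-C\sigma^3d\ge\mathbb E_qf-C\sigma d\log\rho.$$
By Lemma 2, $f$ has variance $O_*(1)$ under $p_N$. Chebyshev's inequality and Proposition 1 prove (5).

### B.7 Step 6: from the value to the geometry

Fix an outcome satisfying (5). We may assume $\delta\le1$, since the left side of (6) is at most $2$. Note that $\delta\ge\rho^{-1/2}$ by (9).

Let $\chi(x)=\psi(\rho)+\psi'(\rho)(x-\rho)-\psi(x)$, which is nonnegative by Appendix A. Equation (8) gives
$$\operatorname{tr}\chi(X)+\Xi/K\le C\delta d.$$
For large $\rho$, we have $-\psi''\ge c/\rho^2$ on $[1,\rho]$ and $\chi\ge1$ on $[0,1]$. Hence $\chi(x)\ge c(1-x/\rho)_+^2$. Since $\operatorname{tr}X=\rho d$,
$$\big\|\textstyle\sum_kY_k-I\big\|_*=2\operatorname{tr}(I-X/\rho)_+\le C\sqrt\delta\,d.$$

By (7), some $t\in[1/2,1]$ satisfies $\sum_k\operatorname{tr}\,tX_k\,r(tX_k)\le(1+C\delta)d$. Let $s_k$ count the eigenvalues of $X_k$ above $\sqrt\rho$. It follows that $\sum_ks_k\le(1+C\delta)d$.

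Write the corresponding spectral part of $Y_k$ as $V_kV_k^\top$, where $V_k$ has $s_k$ columns. The discarded part has trace at most $\delta d$. Put $V=[V_1,\dots,V_K]$. The matrices $VV^\top$ and $V^\top V$ have the same nonzero eigenvalues, and $V$ has at most $(1+C\delta)d$ columns. Therefore
$$\|V^\top V-I\|_*\le C\sqrt\delta\,d.\tag{33}$$
Taking traces of diagonal blocks gives $|s_k-d/K|\le C\sqrt\delta\,d$.

Delete columns or append zero columns until $V$ is square and each block has $\lfloor d/K\rfloor$ or $\lceil d/K\rceil$ columns. By (33), the deleted columns have total squared norm $O(\sqrt\delta\,d)$, and (33) remains valid with a larger constant.

The orthogonal polar factor $O=[O_1,\dots,O_K]$ of $V$ satisfies $\|V-O\|_F^2\le\|V^\top V-I\|_*$. With $\Pi_k=O_kO_k^\top$,
$$\|V_kV_k^\top-\Pi_k\|_*\le\|V_k-O_k\|_F\big(\|V_k\|_F+\|O_k\|_F\big)\le C\delta^{1/4}d.$$
This proves (6) and completes the proof of Theorem 1. □

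### B.8 Proof of Corollary 1

As a function of positive semidefinite matrices $Y_k$, the objective $F_{\epsilon_0}$ is $C\epsilon_0^{-2}$-Lipschitz in nuclear norm. At $Y_k=\Pi_k$ its value is $\frac d2\psi(\epsilon_0^{-2})$. This is at least $\max F_{\epsilon_0}$ by Proposition 1, and it is at least $d/8$. For $\sigma=\epsilon^{4/3}$ we have $\delta^{1/4}\le C\epsilon^{1/13}$. By (6), the relative loss is at most $C\epsilon_0^{-2}\epsilon^{1/13}$, which is at most $\gamma$ when $c$ is small. □

## C PROOF OF THEOREM 2

Lemma 2 and (15) remain valid from a deterministic start. Simultaneous permutations of coordinates and samples that fix this start act transitively on each class. Thus, for sample $i$ in class $k$,
$$\mathbb E\lambda_i=\langle X_k(R-R_k)\rangle/\rho=O(1/\rho).$$
Consequently (22) holds under every $q_{j,s}$ with a class multiplier $\nu_k=O(1/\rho)$. Equation (21) holds with $\nu\langle UX\rangle$ replaced by $\frac1K\sum_k\nu_k\langle UX_k\rangle$. Here $1/\rho=\sigma^{3/2}$ and $\sqrt h=\sigma^{10}$.

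Suppose $\nabla\varphi$ is $C$-Lipschitz and has norm at most $C\sqrt d$. Then $g\bullet\nabla\varphi$ is $C\sqrt d$-Lipschitz, so (13) and (14) give
$$\tfrac1d\big(\mathbb E_{p_{j+1}}\varphi-\mathbb E_{p_j}\varphi\big)=\int_0^h\mathcal L(\nabla\varphi)\,ds+O(h\sigma^{10}),\tag{34}$$
where $\mathcal L$ is evaluated under $q_{j,s}$.

**The total covariance stays large.** Take $\varphi=\operatorname{tr}R^p$, whose gradient is $-\frac{2p}KR^{p+1}W$. We have
$$y\,(r^{p+1})[x,y]\ge-\textstyle\sum_{i=0}^pr(x)^{i+1}r(y)^{p-i}.$$
Use (21), (15), the log-convexity of moments, and $K\kappa\ge4$. They give
$$\mathcal L(\nabla\varphi)\le2p\Big[C\sigma^{3/2}\langle R^p\rangle-\tfrac34\sigma\langle R^{p+1}\rangle+\tfrac p4\sigma\langle R\rangle\langle R^p\rangle\Big]+o(1).$$
Let $a_j=\mathbb E_{p_j}\operatorname{tr}R^p/d$. For $p=1$, Jensen's inequality, (14) and (34) give
$$a_{j+1}-a_j\le h\big(C\sigma^{3/2}a_j-\sigma a_j^{1+1/p}+C\sigma^{10}\big).\tag{35}$$
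The right side is at most $Ch$, and is negative once $a_j\ge C'\sigma^{p/2}$ for a large constant $C'$. Since $a_0\le(K/\rho)^p$, we obtain $\langle R\rangle\le C\sqrt\sigma$ throughout the run. This bound makes (35) valid for $p=16$ as well. The same argument then gives $\langle R^{16}\rangle\le C\sigma^8$.

**No class gains rank.** Put $u(x)=(x\,r(x)^2)^{16}$ and $\omega(x)=\int_0^xu\big/\int_0^\infty u$. Take $\varphi=\operatorname{tr}\omega(X_k)$.

Since $|xu'(x)|\le16u(x)$, we have $|y\,u[x,y]|\le C(u(x)+u(y))$. To see this, use the derivative bound when $x\in[y/2,2y]$, and $y\le2|x-y|$ otherwise. By (22),
$$\mathcal L(\nabla\varphi)\le c_1\big[\langle u(X_k)X_k(R-R_k-\nu_k)\rangle+C\sigma\langle u(X_k)\rangle\big]+o(1),$$
where $c_1=2/\int_0^\infty u$.

For all $x,t\ge0$,
$$t\,x\,u(x)\le\tfrac14x\,r(x)u(x)+Ct^{16},\qquad t\,u(x)\le\tfrac14x\,r(x)u(x)+Ct^{17}.$$
The first inequality is immediate if $r\ge4t$, and otherwise follows from $xu\le r^{15}$. The second is immediate if $xr\ge4t$, and otherwise follows from $u\le(xr)^{16}$.

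Apply the first inequality with $t=|\nu_k|$. Apply it also to pairs of eigenvalues of $X_k$ and $R$, weighted by the squared overlaps of their eigenvectors. Apply the second with $t=C\sigma$. The negative term $-\langle u(X_k)X_kR_k\rangle$ absorbs the three quarters that arise, leaving
$$\mathcal L(\nabla\varphi)\le C\big(\langle R^{16}\rangle+\sigma^{16}\big)\le C\sigma^8.$$

Initially $\varphi\le d_k$. Summing (34) over $N_0$ iterations gives $\mathbb E\varphi\le d_k+C\sigma d$. By Lemma 2, the same bound with a larger constant holds for $\varphi$ itself with probability tending to one. Each eigenvalue of $Y_k$ above $\epsilon$ contributes at least $\omega(K/\epsilon)\ge1-C\epsilon^{15}$ to $\varphi$. This proves the theorem. □
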